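# The Optimal Number of Instances for Efficient Learning of Minimax Risk Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) are determined by the expectations of $m$ features, but computing them requires a search over all possible instances. Existing methods restrict this search to $s$ sampled instances. The known bound on the resulting increase in error probability is of order $B\sqrt{m/s}$, where $B$ is the L1-norm of the parameters. This paper shows that the optimal order is $B\sqrt{\min\{m,s\}}/s$, up to logarithmic factors. The lower bound is unconditional for methods that evaluate the features only at observed instances, and it holds for all polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For features given by pairwise marginals in high dimensions, we obtain a stronger result under the same assumption. A polynomial-time method that receives the exact expectations and $n$ labeled samples has worst-case excess error $\Omega(\min\{1,B\sqrt{\log m/n}\})$. This order is attainable from the samples alone, whereas with unlimited time the expectations alone give no excess error.

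## 1. Introduction

A classification rule can be learned from expectations of features instead of from individual samples. The MRCs of Mazuelas, Romero, and Grünwald (2023) do so by minimizing the largest error probability among the distributions compatible with given expectations. Their guarantee depends on the data only through the accuracy of those expectations. However, the optimization problem that defines them has constraints for every possible instance, and there are usually exponentially many.

Mazuelas et al. (2023, Section 5.1) address this difficulty by keeping only the constraints of $s$ random instances. They bound the added error by $O(B\sqrt{m\log s/s})$ for $m$ features and parameters of L1-norm $B$. Later work accelerates the solution of the sampled problem (Bondugula et al., 2023, 2025). General results on constraint sampling show that a new constraint is violated with probability about $m/s$ (de Farias and Van Roy, 2004; Calafiore and Campi, 2005), which leads to an error of order $Bm/s$. These bounds are vacuous for $s\le m$. They also leave open whether another efficient method could use far fewer instances.

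Replacing data by expectations is known to create computational difficulties. Parameter estimation from sufficient statistics can be intractable (Bresler et al., 2014; Montanari, 2015), and so can learning from statistical queries (Feldman and Kanade, 2012). Minimax classification from pairwise marginals has been addressed through relaxations (Eban et al., 2014; Razaviyayn et al., 2015). These works do not determine how many samples restore tractability. The closest result in that direction is due to Blanc et al. (2025), who derive trade-offs between time and samples from worst-case hardness. Their concept classes are built from NP languages, and their sharp trade-offs assume that NP requires exponential time.

This paper determines how the error of efficient methods depends on the number of instances. The contributions are the following.

- We reduce the bound for sampled constraints to order $B\sqrt{\min\{m,s\}}/s$, up to logarithmic factors (Section 3).
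- We prove a lower bound that matches it up to logarithmic factors for all $m$, $s$, and $B$. It holds even if the expectations are exact and the method may output a rule of any form (Section 4.1).
- For pairwise marginals in high dimensions, we prove a lower bound that is tight up to a constant and also allows labeled samples. In this regime, exact expectations improve the worst-case excess error of polynomial-time methods by at most a constant factor (Section 4.2).

The table compares the bounds for binary labels, omitting logarithmic factors.

| Added error | $s\le m$ | $s\ge m$ |
|---|---|---|
| Mazuelas et al. (2023) | vacuous | $B\sqrt{m/s}$ |
| Constraint sampling | vacuous | $Bm/s$ |
| This paper, upper and lower bounds | $B/\sqrt s$ | $B\sqrt m/s$ |

*Notation:* vectors are written in bold; $\preceq$ and $|\cdot|$ act on vectors by components; $a_+=\max\{a,0\}$; $\mathbf e_i$ is a standard basis vector; $\otimes$ is the Kronecker product; $\oplus$ is addition modulo 2; and $[k]=\{1,\dots,k\}$. The norm of a polynomial is the sum of the absolute values of its coefficients. The assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ states that satisfiability has no circuits of polynomial size.

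## 2. Minimax risk classifiers and sampled instances

This section recalls MRCs and then specifies the methods covered by the lower bounds.

### 2.1 Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of instances and labels, and let $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$ be a feature mapping. A rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its error probability under the underlying distribution $\mathrm p^*$ is $R(\mathrm h)$.

A mean vector $\boldsymbol\tau$ and a confidence vector $\boldsymbol\lambda$ define the uncertainty set $\mathcal U=\{\mathrm p:|\mathbb E_{\mathrm p}\Phi-\boldsymbol\tau|\preceq\boldsymbol\lambda\}$. An MRC minimizes the largest error probability over $\mathcal U$. For nonempty $\mathcal U$, Mazuelas et al. (2023, Section 2.2) prove that this minimax risk equals

$$\overline R(\mathcal U)=\min_{\boldsymbol\mu}\;1-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu)+\boldsymbol\lambda^{\mathrm T}|\boldsymbol\mu|,\tag{1}$$

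where

$$\varphi(\boldsymbol\mu)=\max_{x\in\mathcal X,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal C|}.$$

Let $\boldsymbol\tau_\infty=\mathbb E_{\mathrm p^*}\Phi$. We write $R_\Phi$ for the value of (1) when $\boldsymbol\tau=\boldsymbol\tau_\infty$ and $\boldsymbol\lambda=\mathbf 0$, and $\boldsymbol\mu_\infty$ for a minimizer of smallest L1-norm. If $\mathrm p^*\in\mathcal U$, every MRC satisfies

$$R(\mathrm h)\le R_\Phi+2\|\boldsymbol\lambda\|_\infty\|\boldsymbol\mu_\infty\|_1\tag{2}$$

(Mazuelas et al., 2023, Section 4.2). We call $R(\mathrm h)-R_\Phi$ the *excess error*.

Let $x_1,\dots,x_s$ be independent instances from $\mathrm p^*$, and define $\varphi_s$ by restricting the maximum in $\varphi$ to them. The *sampled problem* is (1) with $\varphi_s$ in place of $\varphi$. Its value is $\overline R_s(\mathcal U)\le\overline R(\mathcal U)$. Each parameter vector defines the rule

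$$\mathrm h_{\boldsymbol\mu}(y|x)=\frac{(\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi_s(\boldsymbol\mu))_+}{c_x},$$

where $c_x$ is the sum of the numerators over $y$. The rule is uniform if $c_x=0$.

### 2.2 Learning methods

In the lower bounds, $\mathcal Y=\{-1,1\}$. A method receives $\boldsymbol\tau_\infty$, a training sample, and an instance to classify, and it outputs a label. It may be randomized, and $\mathbb E R(\mathrm h)$ averages over its randomness and the sample. We consider two types of methods.

A *sample-based method* has unlimited time, but it knows $\mathcal X$ and $\Phi$ only through the feature vectors of the training instances and the instance to classify. Solving the sampled problem is a method of this type.

An *efficient method* also receives the instances themselves and a circuit that computes $\Phi$. It runs in time polynomial in the length of its input and is otherwise unrestricted. For example, it may generate new instances or solve convex relaxations of (1). All the expectations in our constructions are rational and are given exactly.

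## 3. Performance guarantees

This section bounds the error due to sampling, simultaneously for all parameter vectors.

**Theorem 1.** *There is a universal constant $K$ such that the following holds. For $\delta\in(0,1/2]$, let $L=\log(2ms|\mathcal Y|/\delta)$ and*

$$\varepsilon_s=K|\mathcal Y|\min\left\{\sqrt{\frac{\log(2m/\delta)}{s}},\ \frac{\sqrt{mL^3}}{s}\right\}.$$

*With probability at least $1-\delta$, every $\boldsymbol\mu\in\mathbb R^m$ satisfies*

$$R(\mathrm h_{\boldsymbol\mu})\le1-\boldsymbol\tau_\infty^{\mathrm T}\boldsymbol\mu+\varphi_s(\boldsymbol\mu)+\varepsilon_s\|\boldsymbol\mu\|_1.\tag{3}$$

*On this event, if $\mathrm p^*\in\mathcal U$, then:*

1. *Every solution $\boldsymbol\mu$ of the sampled problem satisfies $R(\mathrm h_{\boldsymbol\mu})\le\overline R_s(\mathcal U)+\varepsilon_s\|\boldsymbol\mu\|_1$.*
2. *The sampled problem with confidence vector $\boldsymbol\lambda+\varepsilon_s\mathbf 1$ has a solution, and every solution satisfies*

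$$R(\mathrm h_{\boldsymbol\mu})\le R_\Phi+(2\|\boldsymbol\lambda\|_\infty+\varepsilon_s)\|\boldsymbol\mu_\infty\|_1.\tag{4}$$

**Proof.** See Appendix B. ∎

The improvement comes from accounting for the size of the constraint violations. For parameters of unit norm, a violation larger than $t$ has probability at most about $\min\{m,t^{-2}\}/s$, and integrating over $t$ gives $\sqrt m/s$. The proof uses standard Rademacher bounds and the random sparsification argument of Schapire et al. (1998).

For binary labels, the rule in (4) is obtained from a linear program of polynomial size. It is therefore both sample-based and efficient.

## 4. Lower bounds

This section shows that (4) is essentially optimal. We first treat unlabeled instances over the whole range of parameters, and then labeled samples in high dimensions.

### 4.1 Unlabeled instances

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds for all integers $m,s,B\ge6$. For every sample-based method, there are a mapping $\Phi$ with $m$ features and a distribution $\mathrm p^*$ with $\|\boldsymbol\mu_\infty\|_1\le B$ such that the rule obtained from $\boldsymbol\tau_\infty$ and $s$ unlabeled instances satisfies*

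$$\mathbb E R(\mathrm h)\ge R_\Phi+c\min\left\{1,\ \frac{B\sqrt{\min\{m,s\}}}{s\log\min\{m,s\}}\right\}.$$

*If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same holds for every efficient method. In both cases, $R_\Phi$ equals the Bayes risk of $\mathrm p^*$.*

**Proof.** See Appendix C. ∎

In the construction, one unknown sign determines the labels of two instances. Its contribution to the expectations is cancelled by other instances, arranged along paths. The sample carries no information about the sign until it contains every edge of some path.

Theorems 1 and 2 determine how many instances preserve guarantee (2) up to a constant factor. Suppose that every expectation is known to accuracy $\lambda_0$, and that $\lambda_0B$ is below a small constant. Then, up to logarithmic factors,

$$s=\min\{\lambda_0^{-2},\ \sqrt m/\lambda_0\}$$

instances are necessary and sufficient. For the usual accuracy $\lambda_0\approx n^{-1/2}$, this number is $\min\{n,\sqrt{mn}\}$. The bound of Mazuelas et al. (2023) requires about $mn$.

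### 4.2 Labeled samples and pairwise marginals

The feature mapping in Theorem 2 is designed for the proof. The next result uses a fixed, standard mapping. Let $\mathcal X=\{0,1\}^d$ and

$$\Phi(x,y)=\mathbf e_y\otimes\Psi(x),\qquad\Psi(x)=\big(1,(x_ix_j)_{i\le j}\big).\tag{5}$$

Here $m=d^2+d+2$, and $\boldsymbol\tau_\infty$ specifies the marginal distributions of all triples $(x_i,x_j,y)$.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\Phi$ be given by (5). There is a universal constant $c>0$ such that, for every efficient method, the following holds for infinitely many $d$. For all $1\le n\le d^{\,c}$ and $B\ge1/c$, there is a distribution $\mathrm p^*$ with $\|\boldsymbol\mu_\infty\|_1\le B$ such that the rule obtained from $\boldsymbol\tau_\infty$ and $n$ labeled samples satisfies*

$$\mathbb E R(\mathrm h)\ge R_\Phi+c\min\left\{1,\ B\sqrt{\frac{\log m}{n}}\right\}.\tag{6}$$

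**Proof.** See Appendix D. ∎

Bound (6) is attained up to a constant without using $\boldsymbol\tau_\infty$. Take the sample average as $\boldsymbol\tau$ and set $\boldsymbol\lambda=\sqrt{2\log(2m^2)/n}\,\mathbf 1$. Hoeffding's inequality gives $\mathrm p^*\in\mathcal U$ with probability at least $1-1/m$. Then (4), with $s=n$ and $\delta=1/m$, gives expected excess error $O(B\sqrt{\log m/n})$. By (4), the same order is also attained from $\boldsymbol\tau_\infty$ and the instances without their labels.

Thus, in this regime, an efficient method gains at most a constant factor from having both the labels and the exact expectations. With unlimited time, the expectations alone give $R(\mathrm h)\le R_\Phi$.

Some complexity assumption is unavoidable. The proof also applies to methods given by circuits of polynomial size. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, such circuits can find violated constraints in (1) and hence solve it by the ellipsoid method.

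## 5. Conclusion

The definition of an MRC involves only expectations, but efficient learning also requires instances. With $s$ instances, the optimal excess error is of order $\min\{1,B\sqrt{\min\{m,s\}}/s\}$ up to logarithmic factors, and a regularized version of the existing sampled problem attains it. For pairwise marginals in high dimensions, this method is optimal up to a constant among efficient methods, even those that also receive labels, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The lower bounds concern worst-case distributions and do not preclude better performance on particular data. Two questions remain open: the exact logarithmic factors between Theorems 1 and 2, and the optimal rate with labeled samples beyond the range of Theorem 3.

## Appendix A. Auxiliary results

Both lower bounds start from a problem in which the set of possible feature vectors is unknown. Lemma 5 shows that a description of this set by Boolean formulas does not help an efficient method. Lemma 6 expresses such a set through pairwise marginals.

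**Definition 4.** A *hidden-set family* consists of a finite set $\Omega\subset[-1,1]^k$, a vector $\bar{\mathbf v}$, a number $R_0$, and finitely many triples $(\mathcal Z_\theta,\mathrm P_\theta,\mathbf w_\theta)$ with $\mathcal Z_\theta\subseteq\Omega$. A distribution is *balanced* if it is the law of $(y\mathbf v,y)$, where $y$ is a uniform sign independent of $\mathbf v$ and $\mathbb E\mathbf v=\bar{\mathbf v}$. For every $\theta$ we require:

- **H1.** $\mathrm P_\theta$ is a balanced distribution on $\mathcal Z_\theta\times\mathcal Y$.
- **H2.** $|\mathbf w_\theta^{\mathrm T}\mathbf z|\le1$ for all $\mathbf z\in\mathcal Z_\theta$, and $\mathbf w_\theta^{\mathrm T}\bar{\mathbf v}=1-2R_0$.
- **H3.** Some balanced distribution on $\mathcal Z_\theta\times\mathcal Y$ has Bayes risk $R_0$.

Fix a sample size and whether the training labels are shown. Draw $\theta$ uniformly, and draw the training pairs and a test pair independently from $\mathrm P_\theta$. The *blind risk* $R_1$ is the smallest error probability of a predictor that observes only the training sample and the test point.

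A *description* of $\mathcal Z_\theta$ of length $\ell$ is a list of Boolean formulas $(\phi_{\mathbf z})_{\mathbf z\in\Omega}$, each written with $\ell$ bits, such that $\phi_{\mathbf z}$ is satisfiable exactly when $\mathbf z\in\mathcal Z_\theta$. We write $\omega_{\mathbf z}\in\{0,1\}^\ell$ for the first satisfying assignment in lexicographic order.

**Lemma 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $b\ge1$. The following holds for infinitely many $\ell$. Consider any hidden-set family with $|\Omega|\le\ell^b$ and any random circuit of size at most $\ell^b$. The circuit receives a description of length $\ell$, the training sample, the test point, and $\omega_{\mathbf z}$ for each of these points. Then its error probability is at least $R_1-\ell^{-b}$ for some $\theta$ and some description of $\mathcal Z_\theta$.*

**Proof.** We first apply the minimax argument of Lipton and Young (1994). One player chooses a circuit $C$ of size at most $\ell^{2b}$ with output in $\{0,1\}$. The other chooses a satisfiable formula $\phi_1$ and an unsatisfiable formula $\phi_0$ of length $\ell$. The first player receives $C(\phi_1)-C(\phi_0)$.

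Suppose that the value of this game exceeds $\ell^{-2b}$. Then, under some distribution of circuits, $\mathbb EC(\phi)$ separates satisfiable from unsatisfiable formulas with a gap of $\ell^{-2b}$. By Hoeffding's inequality and a union bound, some $O(\ell^{4b+1})$ circuits have an average within $\ell^{-2b}/3$ of $\mathbb EC(\phi)$ for every $\phi$. Thresholding this average decides satisfiability at length $\ell$ with a circuit of polynomial size.

By assumption, this fails for infinitely many $\ell$. For those $\ell$, the marginals of the second player's optimal strategy are distributions $\mathrm D_1$ on satisfiable formulas and $\mathrm D_0$ on unsatisfiable formulas with

$$\mathbb E_{\mathrm D_1}C-\mathbb E_{\mathrm D_0}C\le\ell^{-2b}\quad\text{for every }C\text{ of size at most }\ell^{2b}.\tag{7}$$

Now draw $\theta$, the training pairs, and the test pair, and compare two experiments. In the first, draw the formulas independently, from $\mathrm D_1$ for $\mathbf z\in\mathcal Z_\theta$ and from $\mathrm D_0$ otherwise. In the second, use $\mathrm D_1$ only for the training and test points, and use $\mathrm D_0$ for all other points.

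In the second experiment, the circuit's input can be generated from the training sample and test point alone. Its error probability is therefore at least $R_1$.

Condition on $\theta$, all the sampled pairs, their formulas, and the random circuit. Correct prediction is then computed from the remaining formulas by a circuit of size at most $\ell^{2b}$. Change these formulas from $\mathrm D_0$ to $\mathrm D_1$ one at a time. By (7), each change increases the probability of correct prediction by at most $\ell^{-2b}$. There are at most $\ell^b$ changes, so the error in the first experiment is at least $R_1-\ell^{-b}$. Some $\theta$ and description attain at least this average. ∎

The next lemma uses probabilistically checkable proofs of proximity in the following form (Ben-Sasson et al., 2006; Dinur and Reingold, 2006; see also Mie, 2009).

> For every language of pairs $\mathcal L\in\mathrm{NP}$ and every $\eta>0$, there is a polynomial-time verifier that reads $e$, tosses logarithmically many coins, and nonadaptively reads a constant number of bits of a string $u$ and a proof $\pi$. If $(e,u)\in\mathcal L$, a proof that is always accepted can be computed in polynomial time from a witness. If $u$ has relative Hamming distance more than $\eta$ from every $u'$ with $(e,u')\in\mathcal L$, every proof is rejected with probability at least $1/2$.

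Ullman and Vadhan (2011) used checkable proofs to enforce a computation through marginals. Broadbent and Grilo (2020) used proofs whose local marginals can be computed without a witness. Our secret sharing follows ideas of Dwork et al. (1992) and Ishai et al. (2007). Here the encoding must also preserve L1-norms up to a constant.

**Lemma 6.** *There are universal constants $K_0,c_0$ such that the following holds. Let $\mathcal G_N=\{j/N:j\in\mathbb Z,\ |j|\le N\}$, let $W$ be a circuit of size $|W|$, and let*

$$\mathcal Z=\{\mathbf z\in\mathcal G_N^k:\ W(\mathbf z,\omega)=1\text{ for some }\omega\}.$$

*For $d\ge(|W|+k+N)^{c_0}$, there are a randomized encoding $\mathrm{Enc}(\mathbf z,\omega)\in\{0,1\}^d$ and an affine map $\Lambda$, both computable from $W$ in time polynomial in $d$, such that:*

1. *If $W(\mathbf z,\omega)=1$, then $\mathbb E\Psi(\mathrm{Enc}(\mathbf z,\omega))=\Lambda(\mathbf z)$.*
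2. *If $\mathcal Z\neq\emptyset$, there are a map $D:\{0,1\}^d\to\mathcal Z$ and quadratic polynomials $g_l,V_l$, $l\in[k]$, of norm at most $K_0$, such that*
$$|g_l(x)-D(x)_l|\le V_l(x)\quad\text{for all }x\in\{0,1\}^d.$$
*On every encoding of an accepted pair $(\mathbf z,\omega)$, we have $g_l=z_l$ and $V_l=0$.*

**Proof.** We construct the encoding in three steps and then verify the two properties.

*Public bits.* For each $l$, draw $2N$ bits with exactly $N(1+z_l)$ ones in uniformly random positions. Split each bit as $\zeta_{l,i}\oplus\zeta'_{l,i}$, with the bits $\zeta_{l,i}$ independent and uniform. Let $\zeta=(\zeta_a)$ be the string of all $4Nk$ resulting *public bits*, and set

$$g_l(\zeta)=\frac1N\sum_{i=1}^{2N}(\zeta_{l,i}\oplus\zeta'_{l,i})-1.$$

This polynomial is quadratic, has norm at most 9, and equals $z_l$. Two distinct public bits are independent and uniform unless they form a split pair. In that case, their joint law is affine in $z_l$.

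*Tests.* Let $E$ be a polynomial-time binary code with constant relative distance $\eta_0>0$ (Justesen, 1972). Let $\mathcal S=\{\zeta:(g_l(\zeta))_{l\in[k]}\in\mathcal Z\}$. For each position $a$, use a proof of proximity with $\eta=\eta_0/3$ for the statement

$$u=E(\xi)\text{ for some }\xi\in\mathcal S\text{ with }\xi_a=\zeta_a.$$

The explicit input consists of $W$, $k$, $N$, $a$, and the bit $\zeta_a$, with $k$ and $N$ in unary. The encoder computes $u=E(\zeta)$ and the proofs $\pi_a$, whose bits we call *hidden*.

Each choice of the verifier's coins defines a test that depends on $\zeta_a$ and a constant number $q\ge1$ of hidden bits. We include in this number the queries for both values of $\zeta_a$. The tests can be listed from $W$ in polynomial time, and the encoder's strings pass all of them.

For arbitrary strings $\zeta,u,(\pi_a)$, choose $\zeta^*\in\mathcal S$ with $E(\zeta^*)$ nearest to $u$. The codeword of every other element of $\mathcal S$ has distance at least $\eta_0/2$ from $u$. Hence

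$$\zeta_a\ne\zeta_a^*\quad\Longrightarrow\quad\text{at least half of the tests for }a\text{ fail}.\tag{8}$$

*Shares.* Replace each hidden bit by three uniformly random bits, its *shares*, whose sum modulo 2 is that bit. The failure indicator of a test is a multilinear polynomial over $\mathbb F_2$. After substituting the shares, each monomial contains at most one share of each hidden bit. The indicator can therefore be written as

$$\bigoplus_{\mathbf j\in[3]^q}F_{\mathbf j},$$

where $F_{\mathbf j}$ depends only on $\zeta_a$ and on share $j_i$ of the $i$-th hidden bit, for $i\in[q]$.

For each test, place a bit on every edge of the complete graph with nodes $[3]^q$. At each node $\mathbf j$, require the incident bits to sum to $F_{\mathbf j}$ modulo 2. On a connected graph, such a system is solvable exactly when its right-hand sides sum to zero. Here this means that the test passes. The encoder chooses a uniform solution, independently for each test.

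The *view* of a node consists of its public bit, its $q$ shares, and its incident edge bits. For each value $\chi$ of the view that satisfies the node's equation, add a bit $x_{\mathbf j,\chi}$ that indicates whether the view equals $\chi$. The encoding consists of the public bits, shares, edge bits, and indicators, padded with zeros.

*Property 1.* Two coordinates of the encoding involve at most two nodes, two public bits, and two shares of each hidden bit. These shares are uniform and independent of each other and of the public bits.

Given all public bits and shares, the edge bits at the nodes involved are uniform subject to those nodes' equations. Indeed, every assignment satisfying these equations extends to a full solution, because the remaining nodes form a connected graph whose residual right-hand sides sum to zero. By linearity, the number of extensions is the same for all such assignments.

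The joint law of the two coordinates is thus obtained from the law of at most two public bits by a calculation of constant size. It is affine in $\mathbf z$ and independent of $\omega$. This defines $\Lambda$.

*Property 2.* For an arbitrary $x$, read its public bits and recover the hidden bits by adding shares. Define $\zeta^*$ as above and set $D(x)=(g_l(\zeta^*))_l$. For each node, let

$$P_{\mathbf j}(x)=\Big(1-\sum_\chi x_{\mathbf j,\chi}\Big)^2+\sum_\chi x_{\mathbf j,\chi}\,\mathrm{dist}(\mathrm{view}_{\mathbf j}(x),\chi),$$

where $\mathrm{dist}$ is Hamming distance. This is a quadratic polynomial of constant norm with nonnegative integer values. It vanishes on encodings, and it is at least 1 if the node's equation fails.

Let $U_a$ be twice the average of $\sum_{\mathbf j}P_{\mathbf j}$ over the tests for $a$. Every failed test has a node whose equation fails, so (8) gives $U_a\ge1$ whenever $\zeta_a\ne\zeta_a^*$. Set $V_l=N^{-1}\sum_aU_a$, summing over the $4N$ public bits of $g_l$. This polynomial has constant norm and vanishes on encodings. Changing one public bit changes $g_l$ by at most $1/N$, so $|g_l(\zeta)-g_l(\zeta^*)|\le V_l(x)$. ∎

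## Appendix B. Proof of Theorem 1

**Proof.** Write $\nu=\varphi_s(\boldsymbol\mu)$. Considering the cases $c_x\le1$ and $c_x>1$ separately gives

$$\mathrm h_{\boldsymbol\mu}(y|x)\ge\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\nu-(c_x-1)_+.$$

For (3), it therefore suffices to prove $\mathbb E(c_x-1)_+\le\varepsilon_s\|\boldsymbol\mu\|_1$. The definition of $\varphi_s$ gives $c_{x_i}\le1$ for every $i$, which settles the case $\boldsymbol\mu=\mathbf 0$.

For $\|\mathbf w\|_1\le1$ and $b\in[-1,1]$, define

$$G_{\mathbf w,b}(x)=\frac1{|\mathcal Y|}\sum_y\max\{\Phi(x,y)^{\mathrm T}\mathbf w,b\},\qquad \widehat G_{\mathbf w,b}=\max_{i\le s}G_{\mathbf w,b}(x_i).$$

Take $\mathbf w=\boldsymbol\mu/\|\boldsymbol\mu\|_1$ and $b=\max\{\nu/\|\boldsymbol\mu\|_1,-1\}$. Then $c_x=|\mathcal Y|(\|\boldsymbol\mu\|_1G_{\mathbf w,b}(x)-\nu)$, so

$$(c_x-1)_+\le|\mathcal Y|\,\|\boldsymbol\mu\|_1\big(G_{\mathbf w,b}(x)-\widehat G_{\mathbf w,b}\big)_+.$$

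We give two bounds on $\Delta=\sup_{\mathbf w,b}\mathbb E_x(G_{\mathbf w,b}(x)-\widehat G_{\mathbf w,b})_+$. Each holds with probability at least $1-\delta$, and we use the smaller one.

*First bound.* The functions $(G_{\mathbf w,b}-a)_+$ with $a\in[-1,1]$ take values in $[0,2]$. By contraction and Massart's lemma, their Rademacher complexity is at most $(\sqrt{2\log 2m}+3)/\sqrt s$. For $a=\widehat G_{\mathbf w,b}$, their sample average is zero. The Rademacher generalization bound (Mohri et al., 2018, Theorem 3.3) gives

$$\Delta\le\frac{2\sqrt{2\log2m}+6+\sqrt{2\log(1/\delta)}}{\sqrt s}.$$

*Second bound.* For $1\le k\le s^2$, let $\mathcal W_k$ be the set of averages of $k$ vectors from $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. Its size is at most $\min\{(2m+1)^k,(2k+1)^m\}$.

Consider the sets $\{G_{\mathbf w',b'}>a'\}$ with $\mathbf w'\in\mathcal W_k$ and with $a',b'\in[-1,1]$ multiples of $1/s$. The sample misses a set of probability $\eta$ with probability at most $e^{-s\eta}$. By a union bound, with probability at least $1-\delta$ and simultaneously for all $k$, every such set missed by the sample has probability $O(\min\{k,m\}L/s)$.

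Fix $\mathbf w$, $b$, and $k$. Let $\mathbf w'\in\mathcal W_k$ be the average of $k$ independent vectors with mean $\mathbf w$, and put $t_k=\sqrt{2\log(8s|\mathcal Y|)/k}$. For each $x$, Hoeffding's inequality gives

$$\mathbb P\Big\{\max_y|\Phi(x,y)^{\mathrm T}(\mathbf w'-\mathbf w)|>t_k\Big\}\le\frac1{4s}.$$

By a union bound and Markov's inequality, some $\mathbf w'$ is accurate to $t_k$ at all sampled instances and outside a set of probability at most $1/s$. Round $b$ to a grid point $b'$, and round $\widehat G_{\mathbf w',b'}$ upward to a grid point $a'$. The sample misses $\{G_{\mathbf w',b'}>a'\}$. Apart from the exceptional set, this set contains every $x$ with $G_{\mathbf w,b}(x)>\widehat G_{\mathbf w,b}+2t_k+3/s$. Since $t_k\ge1/s$,

$$\mathbb P_x\{G_{\mathbf w,b}(x)-\widehat G_{\mathbf w,b}>5t_k\}=O(\min\{k,m\}L/s).$$

For $t\in[5t_{s^2},2]$, the smallest $k$ with $5t_k\le t$ is $O(L/t^2)$. Integrating the tail gives

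$$\Delta\le5t_{s^2}+O\Big(\frac Ls\Big)\int_0^\infty\min\{m,L/t^2\}\,\mathrm dt=O\Big(\frac{\sqrt{mL^3}}s\Big).$$

This proves (3). If $\mathrm p^*\in\mathcal U$, then $|(\boldsymbol\tau-\boldsymbol\tau_\infty)^{\mathrm T}\boldsymbol\mu|\le\boldsymbol\lambda^{\mathrm T}|\boldsymbol\mu|$, which gives statement 1.

The same inequality shows that the sampled objective with confidence vector $\boldsymbol\lambda+\varepsilon_s\mathbf 1$ is at least $R(\mathrm h_{\boldsymbol\mu})\ge0$ for every $\boldsymbol\mu$. This objective is convex and piecewise linear, so it attains its minimum. Evaluating it at $\boldsymbol\mu_\infty$ and using $\varphi_s\le\varphi$ gives (4). ∎

## Appendix C. Proof of Theorem 2

**Proof.** We construct a hidden-set family, bound its blind risk, and then define the feature mapping.

*The family.* Let $M$ be the largest power of four not exceeding $\min\{m-2,s\}$. Then $M\ge4$ and $M\ge\min\{m,s\}/6$. Set

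$$T=\log_2M,\quad J=\lfloor M/T\rfloor,\quad\beta=\frac M{8s},\quad\epsilon=\min\Big\{\frac B{6\sqrt M},\frac T\beta\Big\},\quad\kappa=\frac{\beta\epsilon}{2T}.$$

We have $M/2\le JT\le M$, $\beta\le1/8$, and

$$\kappa=\min\Big\{\frac{B\sqrt M}{96\,sT},\ \frac12\Big\}.\tag{9}$$

Choose distinct columns $\mathbf H_{j,i}\in\{-1,1\}^M$ of a Hadamard matrix, for $j\in[J]$ and $i\in[T]$. In $\mathbb R^{1+M}$, define

$$\mathbf b_{j,i}=(0,\mathbf H_{j,i}/2)\quad(i\le T),\qquad\mathbf b_{j,T+1}=\mathbf b_*=\Big(\frac\epsilon{1+\epsilon},\mathbf 0\Big).$$

These are the vertices of $J$ paths with a common endpoint.

The index $\theta$ consists of a sign $\sigma$ and signs $a_{j,i}$ for $j\in[J]$ and $2\le i\le T$. Put $a_{j,1}=1$ and $a_{j,T+1}=\sigma$. The edges of the paths are the vectors

$$\mathbf u_{j,i}=a_{j,i}\mathbf b_{j,i}-a_{j,i+1}\mathbf b_{j,i+1},\qquad i\in[T].$$

Draw $\mathbf v\in[-1,1]^{M+2}$ as follows.

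- With probability $\beta$, choose $(j,i)$ uniformly. Take $\mathbf v=(1,\mathbf u_{j,i})$ with probability $1/2$, and each of $\pm(1,-\mathbf u_{j,i})$ with probability $1/4$.
- With probability $\kappa$, take $\mathbf v=(0,\sigma\mathbf b_*/\epsilon)$.
- Otherwise, take $\mathbf v=\mathbf 0$.

Let $\mathrm P_\theta$ be the law of $(y\mathbf v,y)$ for an independent uniform sign $y$. Let $\mathcal Z_\theta$ be the support of $y\mathbf v$, and let $\Omega=\bigcup_\theta\mathcal Z_\theta$.

The sum along each path telescopes to $\mathbf b_{j,1}-\sigma\mathbf b_*$. Since $\kappa/\epsilon=\beta/(2T)$, the terms containing $\sigma$ cancel in the mean:

$$\bar{\mathbf v}=\frac\beta2\Big(1,\frac1{JT}\sum_j\mathbf b_{j,1}\Big).$$

This vector does not depend on $\theta$, so H1 holds.

Take $\mathbf w_\theta=(1,\mathbf w')$, where

$$\mathbf w'=\Big((1+\epsilon)\sigma,\ \frac{2\epsilon}M\sum_{j\le J,\,i\le T}a_{j,i}\mathbf H_{j,i}\Big).$$

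Orthogonality gives $\mathbf w'^{\mathrm T}\mathbf b_{j,i}=\epsilon a_{j,i}$ for every $i\le T+1$. Hence $\mathbf w'^{\mathrm T}\mathbf u_{j,i}=0$, and $|\mathbf w_\theta^{\mathrm T}\mathbf z|=1$ at every nonzero point of $\mathcal Z_\theta$. Also, $\mathbf w_\theta^{\mathrm T}\bar{\mathbf v}=\beta/2+\kappa$. Thus H2 holds with $R_0=(1-\beta/2-\kappa)/2$. By the Cauchy–Schwarz inequality,

$$\|\mathbf w_\theta\|_1\le2+\epsilon+2\epsilon\sqrt M\le2+B/2\le B.$$

Under $\mathrm P_\theta$, the label is uniform at $\mathbf 0$ and at the points $\pm(1,-\mathbf u_{j,i})$. It is deterministic at the other points, whose total probability is $\beta/2+\kappa$. The Bayes risk is therefore $R_0$, which proves H3.

*The blind risk.* Condition on the case, and on the edge where applicable, selected for each training instance. These choices are independent of $\theta$. An unlabeled instance from edge $(j,i)$ is uniform on the four points $(\pm1,\pm\mathbf u_{j,i})$. Its law depends on $\theta$ only through the product $a_{j,i}a_{j,i+1}$. The laws in the other two cases do not depend on $\theta$.

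Given $\sigma$, different paths are independent, and any proper subset of the $T$ products along a path is uniform. The sample is therefore independent of $\sigma$ unless it contains every edge of some path. This event has probability at most

$$J\Big(\frac{s\beta}{JT}\Big)^T\le J4^{-T}\le\frac12.$$

With probability $\kappa$, the test point is one of $\pm(0,\mathbf b_*/\epsilon)$. Its sign is independent of $\theta$, and its label is that sign times $\sigma$. If no path is complete, every predictor errs on such a point with probability $1/2$, while the Bayes rule makes no error there. On the other points, no predictor improves on the Bayes rule. Hence $R_1\ge R_0+\kappa/4$.

*The feature mapping.* For a sample-based method, take $\mathcal X=\mathcal Z_\theta$, $\mathrm p^*=\mathrm P_\theta$, and $\Phi(\mathbf z,y)=y\mathbf z$, padded with zeros to $m$ components. Then $\boldsymbol\tau_\infty=\bar{\mathbf v}$. By H2, the vector $\boldsymbol\mu=\mathbf w_\theta/2$ has $\varphi(\boldsymbol\mu)=-1/2$ and objective value $R_0$. The minimax risk is at least the Bayes risk, so $R_\Phi=R_0$ and $\|\boldsymbol\mu_\infty\|_1\le B$. The method observes nothing else that depends on $\theta$, so its error is at least $R_1$ for some $\theta$.

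For an efficient method, take a description of $\mathcal Z_\theta$ and let $\mathcal X=\Omega\times\{0,1\}^\ell$. Set $\Phi((\mathbf z,\omega),y)=y\mathbf z$ if $\omega$ satisfies $\phi_{\mathbf z}$, and set it to $\mathbf 0$ otherwise. Let $\mathrm p^*$ be the law of $((\mathbf z,\omega_{\mathbf z}),y)$ under $\mathrm P_\theta$. As before, $\boldsymbol\tau_\infty=\bar{\mathbf v}$, $\|\boldsymbol\mu_\infty\|_1\le B$, and $R_\Phi$ equals the Bayes risk $R_0$.

Building the circuit for $\Phi$ from the formulas and running the method takes a random circuit of size at most $\ell^b$, for some $b$ and all large $\ell$. Apply Lemma 5 with $\ell$ so large that $|\Omega|\le\ell^b$ and $\ell^{-b}\le\kappa/8$. The excess error is at least $\kappa/8$ for some $\theta$ and description. Equation (9) completes the proof in both cases. ∎

## Appendix D. Proof of Theorem 3

**Proof.** We construct a family that remains hard when labels are shown, and then apply Lemmas 5 and 6. Throughout, $\ell$ exceeds a sufficiently large universal constant and $n\le\ell^{1/8}$. We assume $B\ge1+8K_0$ and put $A=(B-1)/(2K_0)\ge4$.

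*The family.* Let

$$\rho=\left\lceil\sqrt{32(n+1)/\log\ell}\right\rceil,\qquad r=\rho^2\le\ell^{1/8}.$$

Let $N\ge2$ be the smallest integer for which $t=2/(N-1)$ is at most $\min\{1/3,A/(2\rho)\}$. Then $t\ge\min\{1/6,A/(4\rho)\}$. Since $\rho\le\max\{2,16\sqrt{n/\log\ell}\}$ and $\rho\le\ell^{1/16}$, we have $N\le\ell$ and

$$t\ge\min\Big\{\frac16,\ \frac A{64}\sqrt{\frac{\log\ell}n}\Big\},\qquad t\ge\ell^{-1/16}.\tag{10}$$

For $\theta\in[\ell]^r$ and $\mathbf u\in\{-1,1\}^{r\times\ell}$, define

$$S_\theta(\mathbf u)=\frac1\rho\sum_{i=1}^ru_{i,\theta_i},\qquad\mathcal A_\theta=\{\mathbf u:1/2\le S_\theta(\mathbf u)\le3\}.$$

For uniform $\mathbf u$, we have $\mathbb ES_\theta^2=1$ and $\mathbb ES_\theta^4\le3$. Symmetry and the Paley–Zygmund and Markov inequalities give

$$\gamma:=\mathbb P(\mathcal A_\theta)\ge\frac12\Big(\frac3{16}-\frac1{27}\Big)\ge\frac1{16}.$$

The indicator of $\mathcal A_\theta$ is a symmetric function of $r$ signs. Let $f_j$ be its common Fourier coefficient on sets of size $j$. If $\theta$ and $\theta'$ agree in $o$ positions, Parseval's identity gives

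$$\mathbb P(\mathcal A_\theta\cap\mathcal A_{\theta'})=\gamma^2+\sum_{j\ge1}\binom ojf_j^2\le\gamma^2+\frac or\sum_{j\ge1}\binom rjf_j^2\le\gamma^2+\frac or\gamma.\tag{11}$$

Draw $\ell^3$ uniform points, and let $\mathrm Q$ be the empirical distribution of these points and their negatives. Since $2\ell^{2r}e^{-2\ell}<1$, Hoeffding's inequality and a union bound allow us to fix the points so that

$$|\mathrm Q(\mathcal A_\theta\cap\mathcal A_{\theta'})-\mathbb P(\mathcal A_\theta\cap\mathcal A_{\theta'})|\le1/\ell\quad\text{for all }\theta,\theta'.\tag{12}$$

Let $\mathrm Q_\theta$ be $\mathrm Q$ conditioned on $\mathcal A_\theta$. Draw $\mathbf u\sim\mathrm Q_\theta$, and take $\mathbf v=(1,\mathbf u)$ or $\mathbf v=(0,-\mathbf u)$ with equal probability. Let $\mathrm P_\theta$ be the law of $(y\mathbf v,y)$. Then H1 holds with $\bar{\mathbf v}=(1/2,\mathbf 0)$.

Put $\alpha=1/(1+t/2)=(N-1)/N$, and define

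$$\mathcal Z_\theta=\{\pm(1,\mathbf u),\ \pm(0,\mathbf u):\mathrm Q_\theta(\mathbf u)>0\}\cup\{\pm(\alpha,\mathbf 0)\}.$$

The union $\Omega$ of these sets has at most $\ell^4$ points. It lies in $\mathcal G_N^k$ for $k=1+r\ell\le\ell^2$.

Define $\mathbf w_\theta$ by

$$\mathbf w_\theta^{\mathrm T}(z_0,\mathbf u)=(1+t/2)z_0-tS_\theta(\mathbf u).$$

For $\mathbf u\in\mathcal A_\theta$, its value lies in $[1-5t/2,1]$ at $(1,\mathbf u)$ and in $[-3t,0]$ at $(0,\mathbf u)$. Its value at $(\alpha,\mathbf 0)$ is 1. Hence H2 holds with

$$R_0=\frac14-\frac t8,\qquad\|\mathbf w_\theta\|_1=1+\frac t2+t\rho\le A.$$

For H3, let $\mathbf v$ take the values $\pm(\alpha,\mathbf 0)$ with mean $(1/2,\mathbf 0)$. The resulting Bayes risk is $1/2-1/(4\alpha)=R_0$.

*The blind risk.* Suppose first that the $n+1$ vectors $\mathbf u$ for the training and test pairs were drawn independently from $\mathrm Q$. With probability $1/2$, the first coordinate of the test point is zero. Its label is then uniform given all observations, because $\mathrm Q$ is symmetric. Every predictor would therefore have error at least $1/4$.

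We compare this experiment with the true one by the second-moment method (see Ingster and Suslina, 2003). The chi-square divergence of $\mathbb E_\theta\mathrm Q_\theta^{\otimes(n+1)}$ from $\mathrm Q^{\otimes(n+1)}$ satisfies

$$1+\chi^2=\mathbb E_{\theta,\theta'}\left(\frac{\mathrm Q(\mathcal A_\theta\cap\mathcal A_{\theta'})}{\mathrm Q(\mathcal A_\theta)\mathrm Q(\mathcal A_{\theta'})}\right)^{n+1}.$$

By (11) and (12), the ratio is at most

$$\frac{1+16o/r+256/\ell}{(1-16/\ell)^2}\le\exp(16o/r+300/\ell).$$

The number of agreements $o$ is binomial with parameters $r$ and $1/\ell$, and $e^{16(n+1)/r}\le\sqrt\ell$. Consequently,

$$1+\chi^2\le\exp\Big(\frac r{\sqrt\ell}+\frac{300(n+1)}\ell\Big)=1+O(\ell^{-3/8}).$$

The total variation distance between the two experiments is $O(\ell^{-3/16})$. Therefore

$$R_1\ge\frac14-O(\ell^{-3/16}).\tag{13}$$

*Pairwise marginals.* Given a description of $\mathcal Z_\theta$, let $W$ check that $\mathbf z\in\Omega$ and that $\omega$ satisfies $\phi_{\mathbf z}$. The size of $W$ is bounded by a universal polynomial in $\ell$. Lemma 6 thus applies with $d=\ell^{c_1}$ for a universal integer $c_1$.

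Let $\mathrm p^*$ be the law of $(\mathrm{Enc}(\mathbf z,\omega_{\mathbf z}),y)$ under $\mathrm P_\theta$. The block of $\boldsymbol\tau_\infty$ for label $y$ is $\Lambda(y\bar{\mathbf v})/2$. It can be computed exactly from the formulas, without knowing $\theta$ or any satisfying assignment.

Define $\boldsymbol\mu$ through the quadratic polynomials

$$\Phi(x,y)^{\mathrm T}\boldsymbol\mu=\frac12\Big(1+y\sum_lw_{\theta,l}\,g_l(x)-\sum_l|w_{\theta,l}|\,V_l(x)\Big).$$

Then $\|\boldsymbol\mu\|_1\le1+2K_0A=B$. By Lemma 6, the right-hand side is at most $(1+y\mathbf w_\theta^{\mathrm T}D(x))/2$ for every $x$. By H2, these upper bounds form a probability distribution over $y$, so $\varphi(\boldsymbol\mu)\le0$.

On encodings, $g_l=z_l$ and $V_l=0$, which gives $\boldsymbol\tau_\infty^{\mathrm T}\boldsymbol\mu=1-R_0$. Thus $\boldsymbol\mu$ has objective value at most $R_0$. Conversely, encoding the distribution in H3 gives a distribution with expectations $\boldsymbol\tau_\infty$. Its Bayes risk is at least $R_0$, because the encoding is independent of the label given $\mathbf z$. We conclude that

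$$R_\Phi=R_0,\qquad\|\boldsymbol\mu_\infty\|_1\le B.$$

Finally, consider the procedure that computes $\boldsymbol\tau_\infty$ from the formulas, encodes the training and test points using their satisfying assignments, and runs the efficient method. It is a random circuit of size at most $\ell^b$, where $b\ge4$ depends only on the method. For infinitely many $\ell$, Lemma 5 and (13) give an index $\theta$ and a description such that

$$\mathbb ER(\mathrm h)-R_\Phi\ge\frac t8-O(\ell^{-3/16})\ge\frac t{16}.$$

The last step uses the second inequality in (10). The first inequality in (10) now gives (6), since $A=\Omega(B)$ and $\log\ell=\Omega(\log m)$. The condition $n\le\ell^{1/8}$ is $n\le d^{1/(8c_1)}$, so a sufficiently small universal $c$ completes the proof. ∎
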